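# A split-preconditioned GMRES in four precisions that is backward stable at every iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a four-precision implementation of split-preconditioned GMRES whose computed $k$th iterate is the exact $k$th iterate for a nearby matrix, right-hand side, left preconditioner and right preconditioner. Each of these is perturbed at the level of its own precision and the working precision, and no condition number enters the size of the perturbations. The implementation needs one transposed solve per preconditioner and step. We assume that the matrix and the preconditioners are numerically nonsingular, and that solves with each preconditioner $M$ and its transpose have backward errors $\Delta$ with $\|M^{-1}\Delta\|\le 1/(10\sqrt{k+1})$. Under these assumptions neither preconditioner precision limits the attainable backward error, and exact arithmetic convergence bounds that hold for all nearby data apply to the computed iterates. For a low precision LU preconditioner we obtain an iteration count in terms of the singular values of the matrix, also when the matrix is numerically singular in the low precision. The exact arithmetic bound behind this count is sharp over all preconditioners of the same normwise accuracy.

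## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be nonsingular, let $b\ne0$, and consider

$$Ax=b \tag{1.1}$$

with a nonsingular preconditioner $P=M_LM_R$. Started from zero, preconditioned GMRES [23] takes its $k$th iterate from

$$\mathcal K_k=\operatorname{span}\{P^{-1}b,\ (P^{-1}A)P^{-1}b,\ \dots,\ (P^{-1}A)^{k-1}P^{-1}b\}.$$

The *split* iterate minimizes $\|M_L^{-1}(b-Ax)\|$ over $\mathcal K_k$. The *unweighted* iterate minimizes $\|b-Ax\|$, which amounts to applying all of $P$ on the right. All unmarked norms are 2-norms.

Preconditioners are applied in low precision to save time. One therefore needs to know both the accuracy that can be reached and the number of iterations that it takes. Without preconditioning, both questions can be referred to exact arithmetic, because the Householder Arnoldi process is exact for a nearby matrix [3, 10].

With preconditioning, most results concern accuracy alone. Arioli and Duff [2] treated flexible GMRES (FGMRES) with a single precision LU factorization. Carson and Daužickaitė [7] analyzed split-preconditioned FGMRES with separate unit roundoffs $u_A$, $u_L$, $u_R$ and $u$ for $A$, $M_L$, $M_R$ and the remaining work. Their backward error bound is limited by $u_L$ and grows with the norm of the preconditioned basis, and they leave the iteration count aside. The later analyses [5, 6, 9] bound the error at some iteration $k\le n$, in terms of the conditioning of the preconditioners or of the basis. The theory of GMRES-based iterative refinement [1, 8] also allows up to $n$ inner steps.

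Rates of convergence are known under strong assumptions on the preconditioner. Güttel and Nyman require every application to have a small residual, either with respect to $A$ [13] or with respect to a matrix $M$ for which the field of values of $AM^{-1}$ excludes the origin [14]. Epperly, Greenbaum and Nakatsukasa [11] prove backward stability and a rate for refinement based on the normal equations when $AP^{-1}$ is well conditioned. These assumptions can all fail for an LU factorization with unit roundoff $u_f$ once $\kappa(A)>1/u_f$.

We answer both questions with one backward error theorem, for a new implementation of the method. If the solves are backward stable and have a little relative accuracy, and the data are numerically nonsingular, then the computed iterate and convergence curve are those of exact GMRES on nearby data $(\tilde A,\tilde b,\tilde M_L,\tilde M_R)$. The perturbations of $A$ and $b$ do not depend on $u_L$ or $u_R$. We know of no earlier theorem of this kind for preconditioners applied by solves.

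The obstacle is that each solve is exact for a different matrix $M+\Delta_j$. The $\Delta_j$ can be merged into one small perturbation when the computed solutions form a well-conditioned set, but for an ill-conditioned $M$ these tend to be nearly parallel. The same difficulty affects the shift-and-invert Arnoldi method [16, 24]. We choose each right-hand side, within the current Krylov space, so that the solution comes out nearly orthogonal to the earlier ones. One inexact transposed solve per step is enough to make this choice.

Several ingredients have precedents. Keeping one orthonormal basis per factor is the idea of the periodic Arnoldi method [18]. The resulting decomposition is a partial form of the Hessenberg-triangular reduction [20], which transforms the matrices explicitly. A right-hand side that makes the new vector orthogonal is an optimal continuation vector in the sense of Berljafa and Güttel [4]. Transposed solves are used to stabilize bordered systems by Govaerts and Pryce [12].

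Section 2 states the main theorem and discusses its assumptions. Section 3 derives the iteration count for LU preconditioners and gives a system on which FGMRES fails while the theorem applies. Section 4 concludes, and Appendix A proves the main theorem.

In the algorithms, $\operatorname{orth}$ denotes one step of Householder QR factorization, as in [25]. It appends a vector to those already factorized, and returns the new basis vector and the new column of the triangular factor. Each of the bases $W$, $V$, $Q$ has its own factorization.

---

**Algorithm 1.** Step $j$ of the solve with $M$, applied in precision $u_M$.

**Input:** $V_j=[v_1,\dots,v_j]$, and $Q_{j-1}$, $D_{j-1}=[d_1,\dots,d_{j-1}]$, $T_{j-1}$ from earlier steps.
**Output:** $q_j$ and an upper triangular $T_j$, with $MQ_j=V_jT_j$ in exact arithmetic.

1. Let $c_j$ be a unit null vector of $D_{j-1}^TV_j$, namely the last column of the Householder orthogonal factor of its transpose ($c_1=1$). ▷ $u$
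2. $g_j=V_jc_j$. ▷ $u$
3. $z_j=M^{-1}g_j$. ▷ $u_M$
4. $(q_j,r_j)=\operatorname{orth}(z_j)$. ▷ $u$
5. $d_j=M^{-T}q_j$. ▷ $u_M$
6. Compute the last column of $T_j$ from $T_jr_j=c_j$ by substitution. ▷ $u$

---

**Algorithm 2.** Split-preconditioned GMRES in four precisions.

1. $(w_1,\beta)=\operatorname{orth}(b)$. ▷ $u$
2. Get $v_1$, $S_1$ from Algorithm 1 with $M_L$ and input $W_1$. ▷ $u_L,u$
3. For $k=1,2,\dots$, until a stopping test is met:
   - Get $q_k$, $T_k$ from Algorithm 1 with $M_R$ and input $V_k$. ▷ $u_R,u$
   - $s=Aq_k$. ▷ $u_A$
   - $(w_{k+1},h_k)=\operatorname{orth}(s)$, with $h_{n+1,n}=0$ if $k=n$. Append $h_k$ to the Hessenberg matrix $H_k$. ▷ $u$
   - If $h_{k+1,k}=0$, set $S_{k+1}=\operatorname{diag}(S_k,s_{11})$ and leave the loop.
   - Get $v_{k+1}$, $S_{k+1}$ from Algorithm 1 with $M_L$ and input $W_{k+1}$. ▷ $u_L,u$
4. Compute by (A.6) the minimizer $y$ of $\|S_{k+1}^{-1}(\beta e_1-H_ky)\|$ (split variant) or of $\|\beta e_1-H_ky\|$ (unweighted variant). ▷ $u$
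5. $x_k=Q_ky$. ▷ $u$

---

## 2. Finite precision analysis in four precisions

We assume that there is no overflow or underflow. A bar marks a computed quantity where the distinction matters. The symbol $c(n)$ denotes a polynomial in $n$ that is independent of the data, and $\gamma=c(n)u$. The polynomial may change between occurrences. The normwise backward error of a vector $x$ is [15, Theorem 7.1]

$$\eta(x)=\frac{\|b-Ax\|}{\|A\|\|x\|+\|b\|}.$$

Products with $A$ are assumed to satisfy

$$\|fl(Aq)-Aq\|\le\epsilon_A\|A\|\|q\|,\qquad \epsilon_A\le1. \tag{2.1}$$

For an explicit matrix, $\epsilon_A=c(n)(u_A+u)$. For $M\in\{M_L,M_R\}$, the computed solutions of $Mz=g$ and $M^Td=q$ are assumed to satisfy

$$(M+\Delta)z=g,\quad (M+\Delta')^Td=q,\qquad \|\Delta\|,\|\Delta'\|\le\epsilon\|M\|,\quad \|M^{-1}\Delta\|,\|M^{-1}\Delta'\|\le\theta. \tag{2.2}$$

The perturbations may change from call to call, and they include conversions between precisions. We write $\epsilon_L,\theta_L$ and $\epsilon_R,\theta_R$ for the two pairs of constants.

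One can always take $\theta=\epsilon\kappa(M)$. For a triangular $M$ applied by substitution, the componentwise bound [15, Theorem 8.5] gives

$$\epsilon=c(n)(u_M+u),\qquad\theta=c(n)(u_M+u)\operatorname{cond}(M),\qquad \operatorname{cond}(M)=\big\||M^{-1}||M|\big\|. \tag{2.3}$$

**Theorem 2.1.** *There are a polynomial $c_0(n)$ and a $\gamma=c(n)u$ with the following property. Let either variant of Algorithm 2 take $k$ steps under (2.1) and (2.2). Put*

$$\alpha_A=\sqrt k\,\epsilon_A+\gamma,\qquad \alpha_L=\tfrac32\sqrt{k+1}\,\epsilon_L+\gamma,\qquad \alpha_R=\tfrac32\sqrt{k+1}\,\epsilon_R+\gamma .$$

*Assume that $\alpha_A\kappa(A)<1$ and that, for $X=L$ and $X=R$,*

$$\sqrt{k+1}\,\theta_X\le\tfrac1{10},\qquad c_0(n)\,u\,\kappa(M_X)\le1. \tag{2.4}$$

*Then the algorithm does not divide by zero, and there are $\tilde A$, $\tilde b$, $\tilde M_L$, $\tilde M_R$ with*

$$\frac{\|\tilde A-A\|}{\|A\|}\le\alpha_A,\qquad\frac{\|\tilde b-b\|}{\|b\|}\le\gamma,\qquad\frac{\|\tilde M_X-M_X\|}{\|M_X\|}\le\alpha_X,\qquad\|M_X^{-1}\tilde M_X-I\|\le\tfrac15 \tag{2.5}$$

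*for which the following hold.*

*(a) The computed $\bar x_k$ is exactly the $k$th iterate of the same variant of GMRES for the data $(\tilde A,\tilde b,\tilde M_L,\tilde M_R)$. If $h_{k+1,k}=0$, in particular if $k=n$, then $\tilde A\bar x_k=\tilde b$.*

*(b) For every $j\le k$, the minimal residual norm computed at step $j$ agrees to relative accuracy $\gamma$ with that of exact GMRES at step $j$ for these same data.*

The proof is in Appendix A. Since

$$\|b-A\bar x_k\|\le\|\tilde b-\tilde A\bar x_k\|+\alpha_A(\|A\|\|\bar x_k\|+\|b\|), \tag{2.6}$$

the theorem controls the rate of convergence and the final accuracy together.

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, let $\mathcal R_k$ be the supremum of $\|\tilde b-\tilde Ax_k\|/\|b\|$ over all data satisfying (2.5), where $x_k$ is the exact GMRES iterate for those data. Then*

$$\eta(\bar x_k)\le\mathcal R_k+\alpha_A .$$

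*If $h_{k+1,k}=0$, in particular if $k=n$, then $\eta(\bar x_k)\le\alpha_A$.*

### 2.1. Comparison with existing bounds

The bound of [7] for the original system contains

- the factor $\min\{\kappa(M_L),\kappa(M_L^{-1}A)\}$,
- terms proportional to $u_L$,
- the product $\|\bar Z_k\|\|M_R(\bar x_k-\bar x_0)\|$, where $\bar Z_k$ is the preconditioned basis.

None of these occurs in $\alpha_A$. The analysis in [7] also excludes stagnating steps, and for a triangular $M_R$ its condition $\rho<1$ requires $u_R\kappa(M_R)$ to be small. Condition (2.4) asks this only of $u_R\operatorname{cond}(M_R)$ and $u\kappa(M_R)$.

These gains have a price. Algorithm 2 doubles the number of solves. It stores three bases and two sets of vectors $d_j$, where FGMRES stores two bases. Step $k$ takes $O(nk+k^3)$ further operations if the null vectors are computed from scratch. The error model of [7] also covers preconditioners for which no transposed solve is available.

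### 2.2. Choosing the precisions

Suppose that the target backward error is of order $u$.

- $u_A$. The choice $u_A=u$ suffices, however ill conditioned $M_L$ is within (2.4).
- $u_L$ and $u_R$. These play the same role. As long as (2.4) holds, they act only by changing the preconditioners, by amounts of the same normwise order as rounding their entries, up to dimensional factors.

The quantity $\operatorname{cond}(M)$ is invariant under row scaling. Hence (2.4) can hold for an upper triangular factor with tiny pivots, even when $u_R\kappa(M_R)\gg1$.

Some bound on $\theta$ is needed by every algorithm that accesses the preconditioner only through (2.2). The next result shows that $\theta>1$ cannot be allowed.

**Proposition 2.3.** *There is an absolute constant $\zeta_0>0$ such that the following holds for all $\epsilon\in(0,1)$ and $\theta>1$. There are two problems of order 3, with the same $A$, $b$ and $M_L=I$ and with $\kappa(M_R)\le4/\epsilon$, and solvers satisfying (2.2) that give identical answers for both. No vector is, for both problems, the second GMRES iterate of data within relative distance $\zeta_0$.*

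*Proof.* Let $A$ be the permutation matrix that exchanges $e_1$ and $e_2$, and let $b=e_1$. With $\mu=\epsilon/2$ and $a\in\{0,1\}$, take

$$M_R=\begin{bmatrix}\mu&0&0\\0&1&0\\0&-a&1\end{bmatrix}.$$

Answer every solve with $te_1$ for a large $t$. This corresponds to $\Delta=(g/t-\mu e_1)e_1^T$ and $\Delta'=e_1(q/t-\mu e_1)^T$. As $t\to\infty$, both norms tend to $\mu$, and $\|M_R^{-1}\Delta\|$ and $\|M_R^{-1}\Delta'\|$ tend to 1. So (2.2) holds for a $t$ that does not depend on $a$.

Now perturb the data by a small $\zeta$. The constants below are absolute. We may absorb $\tilde M_L$ into the other data. Let $q$ be a unit multiple of $\tilde M_R^{-1}\tilde b$. The last two entries of $M_Rq$ are $O(\zeta)$, so $q=\pm e_1+O(\zeta)$.

The plane $\tilde M_R\mathcal K_2=\operatorname{span}\{\tilde b,\tilde Aq\}$ is therefore within $O(\zeta)$ of $\operatorname{span}\{e_1,e_2\}$. It follows that $\mathcal K_2$ is within $O(\zeta)$ of the plane $e_3^Tx=a\,e_2^Tx$. As $A$ is orthogonal, the iterate is within $O(\zeta)$ of the projection of $A^{-1}b=e_2$ on that plane. This projection is $(0,1,a)^T/(1+a^2)$, and its two values are a fixed distance apart. ∎

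### 2.3. Forward error

If $\eta=\eta(\bar x_k)<1/\kappa(A)$, the relative forward error is at most $2\eta\kappa(A)/(1-\eta\kappa(A))$ [15, Theorem 7.2]. At convergence it is therefore of order $(u+u_A)\kappa(A)$. With $u_A,u_L\ll u$, the bound of [7] in terms of $\kappa(M_L^{-1}A)$ can be smaller, and we do not claim such a bound for Algorithm 2.

### 2.4. Left-, right-, or split-preconditioning

When a factor is the identity, its solves are omitted and its two bases coincide. Theorem 2.1 thus covers left- and right-preconditioning, with the same attainable backward error in each case. Splitting has the advantage that (2.4) is required only of the separate factors.

When $M_L=I$, the relations (A.8) below form an exact shift-and-invert Arnoldi decomposition for a pencil near $(A,M_R)$. The size of the perturbation does not involve the condition number of the Hessenberg matrix, as it does for the usual process [24].

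## 3. Example: LU preconditioner

Let $M_L=\bar L$ and $M_R=\bar U$ be LU factors computed in precision $u_f$, with any row interchanges absorbed into $A$ and $b$. Put

$$\epsilon_f=\frac{\|A-\bar L\bar U\|}{\|A\|},\qquad \Gamma=\frac{\|\bar L\|\|\bar U\|}{\|A\|}.$$

Then $\epsilon_f$ is of order $u_f\Gamma$ [15, Theorem 9.3]. A normwise bound on $A-P$ survives the perturbations (2.5), so it is enough to find out what such a bound implies in exact arithmetic.

### 3.1. The worst case in exact arithmetic

Number the singular values of $A$ in increasing order, $\sigma_1\le\dots\le\sigma_n=\|A\|$, and define

$$\Pi_k(\varepsilon)=\prod_{j=1}^k\frac{\varepsilon\|A\|}{\sigma_j},\qquad\Pi_0=1.$$

Part (a) below is a variant of Moret's determinant bound [21], applied to the pair $(A,P)$ in place of the preconditioned matrix. Part (b) shows that $\min\{1,\Pi_k(\varepsilon)\}$ is the exact worst-case relative residual for every $A$ and every $k<n$.

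**Theorem 3.1.** *Let $x_k$ be the exact unweighted iterate, and let $r_k=b-Ax_k$.*

*(a) If $\|A-P\|\le\varepsilon\|A\|$, then $\|r_k\|\le\Pi_k(\varepsilon)\|b\|$. If also $\Pi_k(\varepsilon)<1$, then*

$$\|r_k\|\le\frac{\varepsilon\,\Pi_{k-1}(\varepsilon)}{\sqrt{1-\Pi_k(\varepsilon)^2}}\,\|A\|\|x_k\| .$$

*(b) For every nonsingular $A$, every $1\le k<n$ and all $0<\varepsilon'<\varepsilon$, there are $b$ and a nonsingular $P$ with $\|A-P\|\le\varepsilon\|A\|$ such that $\|r_k\|=\min\{1,\Pi_k(\varepsilon')\}\|b\|$ and*

$$\eta(x)\ge\tfrac12\min\{\kappa(A)^{-1},\ \varepsilon'\Pi_{k-1}(\varepsilon')\}\qquad\text{for all }x\in\mathcal K_k .$$

*Proof.* Scale so that $\|A\|=\|b\|=1$.

(a) We may assume that $r_k\ne0$, so that $\dim\mathcal K_{k+1}=k+1$. Take orthonormal $q_1,\dots,q_k$ and $w_1=b,w_2,\dots,w_{k+1}$ whose first $j$ members span $\mathcal K_j$ and $P\mathcal K_j$, respectively. Then $AQ_k=W_{k+1}H$ with $H$ Hessenberg. Since $Pq_j\perp w_{j+1}$,

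$$|h_{j+1,j}|=|w_{j+1}^T(A-P)q_j|\le\varepsilon .$$

The singular values $s_1\le\dots\le s_k$ of $H$ satisfy $s_j\ge\sigma_j$ by interlacing. The matrix $[e_1,H]$ is triangular, and $\|r_k\|$ is the distance from $e_1$ to the range of $H$. Hence

$$\|r_k\|\,s_1\cdots s_k=|\det[e_1,H]|\le\varepsilon^k,\qquad\text{so}\qquad \|r_k\|\,s_k\le\varepsilon\,\Pi_{k-1}(\varepsilon).$$

The first bound follows from $s_k\ge\sigma_k$. The second follows from $s_k\|x_k\|\ge\|Ax_k\|=(1-\|r_k\|^2)^{1/2}$.

(b) Let $Ap_j=\sigma_j\ell_j$ be the singular value decomposition. Put

$$\omega=\min\{1,\Pi_k(\varepsilon')\},\qquad b=\sqrt{1-\omega^2}\,\ell_k+\omega\ell_n,\qquad\mathcal Q=\operatorname{span}\{p_1,\dots,p_k\}.$$

The restriction of $(I-bb^T)A$ to $\mathcal Q$ has singular values $\sigma_1,\dots,\sigma_{k-1},\omega\sigma_k$. Their geometric mean $h$ satisfies $0<h\le\varepsilon'$.

The geometric mean decomposition [17] states that a nonsingular matrix is orthogonally equivalent to an upper triangular matrix whose diagonal entries all equal the geometric mean of its singular values. It gives an orthonormal basis $q_1,\dots,q_k$ of $\mathcal Q$ and orthonormal $w_1=b,w_2,\dots,w_{k+1}$ such that

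$$Aq_j\in\operatorname{span}\{w_1,\dots,w_{j+1}\},\qquad w_{j+1}^TAq_j=h .$$

Complete both sets to orthogonal matrices $Q$ and $W$, and put

$$P=A-h\sum_{j=1}^kw_{j+1}q_j^T+tWQ^T .$$

Choose $t\in(0,\varepsilon-\varepsilon']$ so that $P$ is nonsingular, which excludes only finitely many values. Then $\|A-P\|\le\varepsilon$. For $j\le k$, $P$ maps the span of $q_1,\dots,q_j$ onto that of $w_1,\dots,w_j$. By induction, $\mathcal K_j=\operatorname{span}\{q_1,\dots,q_j\}$. Thus $\mathcal K_k=\mathcal Q$ and $\|r_k\|=\omega$.

Finally, $[b,\sigma_k\ell_k]$ has norm at most $\sqrt2$, and the product of its two singular values is $\omega\sigma_k$. Its columns are orthogonal to $\ell_1,\dots,\ell_{k-1}$. So every $x\in\mathcal Q$ satisfies

$$\|b-Ax\|\ge\min\{\sigma_1,\omega\sigma_k/\sqrt2\}\,(1+\|x\|^2)^{1/2}\ge\tfrac12\min\{\sigma_1,\omega\sigma_k\}(1+\|x\|).$$

Since $\omega\sigma_k=\min\{\sigma_k,\varepsilon'\Pi_{k-1}(\varepsilon')\}$, this is the claim. ∎

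### 3.2. The iteration count in finite precision

**Corollary 3.2.** *Let the unweighted variant of Algorithm 2 take $k$ steps under the assumptions of Theorem 2.1, with $\alpha_A\kappa(A)\le\frac12$. Let*

$$\varepsilon\ge2\big(\epsilon_f+\alpha_A+(\alpha_L+\alpha_R+\alpha_L\alpha_R)\Gamma\big),\qquad 0<\tau\le\frac1{2\kappa(A)} .$$

*If $\varepsilon\,\Pi_{k-1}(\varepsilon)\le\tau$, then $\eta(\bar x_k)\le\tau+\alpha_A$.*

*In particular, suppose that $\tau<\varepsilon<\omega\le1$ and that at most $r$ singular values of $A$ are below $\omega\|A\|$. Then the conclusion holds if*

$$k\ge(r+1)\,\frac{\log(\omega/\tau)}{\log(\omega/\varepsilon)} . \tag{3.1}$$

*Proof.* The data of Theorem 2.1 satisfy $\|\tilde A-\tilde M_L\tilde M_R\|\le\varepsilon\|A\|/2$, and the singular values of $\tilde A$ are at least $\sigma_j/2$. The products in Theorem 3.1 for these data are therefore at most $\Pi_j(\varepsilon)$. Moreover,

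$$\Pi_k(\varepsilon)\le\varepsilon\,\Pi_{k-1}(\varepsilon)\kappa(A)\le\tfrac12 .$$

Theorem 3.1(a) gives $\|\tilde b-\tilde A\bar x_k\|\le\tau\|A\|\|\bar x_k\|/\sqrt3$, and (2.6) proves the first claim.

For the second, (3.1) implies $k>r$. Since $\sigma_1\ge\tau\|A\|$,

$$\varepsilon\,\Pi_{k-1}(\varepsilon)\le\varepsilon(\varepsilon/\tau)^r(\varepsilon/\omega)^{k-1-r}.$$

Condition (3.1) says exactly that the right-hand side is at most $\tau$. ∎

Suppose that the factors are computed and applied in the same low precision and that (2.4) holds. Then $\varepsilon$ is of order $u_f\Gamma$. For $\tau=\varepsilon^2$ and $\omega=\sqrt\varepsilon$, condition (3.1) becomes

$$k\ge3(r+1).$$

The number of steps needed to double the number of digits in the backward error is thus bounded by the number of small singular values alone, for all $\kappa(A)\le1/(2\varepsilon^2)$ with $\alpha_A\kappa(A)\le\frac12$. This agrees with the observation in [19] that GMRES-based refinement succeeds when the factorization leaves few outlying eigenvalues.

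By Theorem 3.1(b), the criterion $\varepsilon\Pi_{k-1}(\varepsilon)\le\tau$ is necessary for exact GMRES, up to a factor 2 in $\tau$, if $k<n$ and only the bound $\|A-P\|\le\varepsilon\|A\|$ is known. Actual LU factors may do better than this worst case.

### 3.3. A system on which FGMRES fails

The usual implementation has no analogue of Theorem 2.1. Let precision $u_R$ be binary with rounding to nearest, and take $M_L=I$ and

$$A=\begin{bmatrix}1&-1+2u_R\\0&2u_R\end{bmatrix},\qquad M_R=\begin{bmatrix}1&-1\\0&u_R/4\end{bmatrix},\qquad b=\begin{bmatrix}-1\\1\end{bmatrix}.$$

Here $\|A-M_R\|\le3u_R$ and $\operatorname{cond}(M_R)=1+\sqrt2$. Let every operation of FGMRES be exact except the solves with $M_R$.

Suppose that the rounded right-hand side of a solve has entries $\pm\nu$ and $\nu$. Substitution gives the second entry $z=4\nu/u_R$ exactly. The first entry is $fl(z\pm\nu)=z$, because the floating point numbers next to $z$ are at distance at least $u_R|z|=4|\nu|$.

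The first Arnoldi vector is $(-1,1)^T/\sqrt2$, so $\bar z_1$ is a multiple of $e=(1,1)^T$. Since $Ae=2u_Re$ is orthogonal to $b$, the second Arnoldi vector is $e/\sqrt2$. Hence $\bar z_2=\bar z_1$, and no later orthogonalization can recover a second direction.

FGMRES breaks down with the iterate $0$, and a restart repeats the same computation. No other vector in its search space has a backward error below $u_R$. Indeed, $\|A\|\le\sqrt2$ and the Cauchy-Schwarz inequality give

$$\eta(te)\ge\frac{\sqrt2\,(1+4u_R^2t^2)^{1/2}}{2|t|+\sqrt2}\ge u_R .$$

The theorem of [7] does not apply here, because its condition $\rho<1$ fails. However, the example satisfies the weaker condition $\|E_R\|/\|M_R^{-1}\|\le u_R^{-1}$ that is suggested in [7, Section 2.2] for choosing $u_R$, where $E_R=|M_R^{-1}||M_R||M_R^{-1}|$.

On the other hand, $\kappa(A)\le1/u_R$ and $\kappa(M_R)\le9/u_R$. Theorem 2.1 therefore applies once $u_R$, $u/u_R$ and $u_A/u_R$ are below an absolute constant. Algorithm 2 then reaches a backward error $O(u+u_A)$ in at most two steps.

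## 4. Concluding remarks

Under (2.4) and numerical nonsingularity of $A$, the rounding errors of Algorithm 2 are equivalent to fixed perturbations of $A$, $b$, $M_L$ and $M_R$, each at its own precision and the working precision. The limit that $u_L$ places on the accuracy in [7] therefore belongs to that implementation and not to split preconditioning. The effect of $u_L$ and $u_R$ on the iteration count becomes a question about exact GMRES with a nearby preconditioner, and we have answered it for preconditioners that approximate $A$ in norm.

The results concern static preconditioners and Householder orthogonalization. The perturbations depend on $b$ and $k$, and need not preserve sparsity or triangular form. We have not run numerical experiments, and we do not know whether the factor $\sqrt{k+1}$ in (2.4) is necessary.

## Appendix A. Proof of Theorem 2.1

We write $O(\delta)$ for a matrix or vector of Frobenius norm at most $\delta$. Only finitely many polynomials occur in the symbols $\gamma$ below. We take $c_0(n)$ so large that every term $\gamma\kappa(M_X)$, and hence every $\gamma$, is at most $0.01$.

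We use the following property of Householder QR factorization [15, Lemma 19.3 and Theorem 19.4]. If $\operatorname{orth}$ receives $z_1,z_2,\dots$ and returns $(\bar q_j,r_j)$, there are exactly orthonormal vectors $\hat q_1,\hat q_2,\dots$ such that

$$\|z_j-\hat Q_jr_j\|\le\gamma\|z_j\|,\qquad\|\bar q_j-\hat q_j\|\le\gamma . \tag{A.1}$$

Hats denote these exact bases throughout.

### A.1. Stage 1: solves with one preconditioner

**Lemma A.1.** *Let Algorithm 1 take $m\le n$ steps with inputs satisfying $\|\bar v_j-\hat v_j\|\le\gamma$, where $\hat V$ has orthonormal columns. Assume (2.2), $\sqrt m\,\theta\le1/10$ and $c_0(n)u\kappa(M)\le1$. Then all steps are defined, and the computed $T=T_m$ satisfies*

$$(M+\Delta M)\hat Q=\hat VT,\qquad\|\Delta M\|\le(\tfrac32\sqrt m\,\epsilon+\gamma)\|M\|,\qquad\|M^{-1}\Delta M\|\le0.16 .$$

*Proof.* Write $\kappa=\kappa(M)$. The computed $c_j$ and $g_j$ have norm $1+O(\gamma)$, so $z_j\ne0$. Let $Z$, $G$, $C$, $R$ have as $j$th columns the vectors $z_j$, $g_j$, $c_j$, $r_j$, each divided by $\|z_j\|$. The last two are padded with zeros, so that $C$ and $R$ are upper triangular. Let $D=D_m$.

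*The solves.* By (2.2), the columns $M^{-1}\Delta_jz_j/\|z_j\|$ form a matrix $E$ with

$$G=M(Z+E),\qquad\|E\|_F\le\sqrt m\,\theta\le\tfrac1{10},\qquad\|ME\|_F\le\sqrt m\,\epsilon\|M\| . \tag{A.2}$$

In particular, the columns of $G$ and $C$ have norm at most $2\|M\|$. Line 2 of the algorithm and (A.1) then give

$$G=\hat VC+O(\gamma\|M\|),\qquad Z=\hat QR+O(\gamma). \tag{A.3}$$

*The transposed solves.* We have $\bar q_i=M^Td_i+(M^{-1}\Delta_i')^TM^Td_i$, so $\|M^Td_i\|\le(1+\gamma)/(1-\theta)$. Thus $\|d_i\|\le2\|M^{-1}\|$, and

$$\bar Q=M^TD+E',\qquad\|E'\|_F\le\tfrac19+\gamma,\qquad\|M^TD\|\le\tfrac{10}9+\gamma . \tag{A.4}$$

*The null vectors.* Row $i$ of $D_{j-1}^T\bar V_j$ is computed with error at most $\gamma\|d_i\|$. Householder QR factorization of the transpose is columnwise backward stable, whatever its rank. Hence $|d_i^Tg_j|\le\gamma\|d_i\|\|g_j\|$ for $i<j$. It follows that the strictly upper triangular part of $D^TG$ is $O(\gamma\kappa)$.

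*The conditioning of $R$.* By (A.2) and (A.4),

$$\bar Q^TZ=D^TG-(M^TD)^TE+E'^TZ .$$

The left-hand side is $R+O(\gamma)$. Let $\nu$ be the Frobenius norm of the strictly upper triangular part of $R$. The columns of $R$ have norm $1+O(\gamma)$, so $\|Z\|\le1+\nu+\gamma$. Taking strictly upper triangular parts gives

$$\nu\le\tfrac{10}9\cdot\tfrac1{10}+\tfrac19(1+\nu)+\gamma\kappa .$$

Therefore $\nu\le\frac14+\gamma\kappa\le0.26$. Each diagonal entry of $R$ then has modulus at least $(0.99^2-0.26^2)^{1/2}>0.95$. So $\sigma_{\min}(R)\ge0.95-0.26>\frac23$, that is,

$$\|R^{-1}\|\le\tfrac32 . \tag{A.5}$$

This argument does not involve $T$ and applies at every step, so line 6 never divides by zero.

*The perturbation.* Line 6 solves $TR=C$ by substitution. Hence $|TR-C|\le\gamma|T||R|$ [15, Theorem 8.5], a bound that is unaffected by our column scaling. With (A.5) it gives $\|T\|\le4\sqrt m\|M\|$, and so $TR=C+O(\gamma\|M\|)$. Using (A.2) and (A.3),

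$$\hat VTR=G+O(\gamma\|M\|)=M\hat QR+ME+O(\gamma\|M\|).$$

Consequently

$$\Delta M:=(\hat VT-M\hat Q)\hat Q^T=MER^{-1}\hat Q^T+O(\gamma\|M\|).$$

Both bounds now follow from (A.2) and (A.5). ∎

### A.2. Stage 2: least squares

We need a least squares solver whose backward errors keep $H$ Hessenberg and $S$ triangular, and leave $\beta e_1$ unchanged. Otherwise the perturbed bases would no longer span Krylov spaces. We start from Paige's constrained formulation [22] and arrange the computation to obtain this structure.

Let $H$ be $(k+1)\times k$ Hessenberg of full rank, and let $S$ be nonsingular upper triangular of order $k+1$. Let $J_i$ be the rotation in coordinates $i,i+1$ with rows $(\cos\varphi_i,\sin\varphi_i)$ and $(-\sin\varphi_i,\cos\varphi_i)$. Choose the rotations so that

$$J_k\cdots J_1H=\begin{bmatrix}K\\0\end{bmatrix}$$

with $K$ upper triangular. For $1\le j\le i\le k+1$ define

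$$f_j=J_{j-1}\cdots J_1Se_j,\qquad\pi_{ji}=\prod_{l=j}^{i-1}(-\sin\varphi_l),\qquad\lambda_j=\pi_{j,k+1}f_{jj},\qquad t_j=\frac{\beta\pi_{1,k+1}\lambda_j}{\|\lambda\|^2}.$$

Here $f_{ij}$ denotes entry $i$ of $f_j$. It vanishes for $i>j$. The minimizer of $\|S^{-1}(\beta e_1-Hy)\|$ solves the triangular system

$$(Ky)_i=\phi_i-\sum_{j>i}f_{ij}t_j,\qquad\phi_i=\beta\pi_{1i}\cos\varphi_i\,\frac{\sum_{j>i}\lambda_j^2}{\|\lambda\|^2},\qquad 1\le i\le k, \tag{A.6}$$

and the minimum is

$$|\beta\pi_{1,k+1}|/\|\lambda\| . \tag{A.7}$$

To verify this, minimize $\|t\|$ subject to $Hy+St=\beta e_1$, and multiply the constraint by $J=J_k\cdots J_1$. Entry $i$ of $JSe_j$ is

- $f_{ij}$ for $i<j$,
- $\pi_{ji}f_{jj}\cos\varphi_i$ for $j\le i\le k$,
- $\lambda_j$ for $i=k+1$.

In particular $\lambda\ne0$. The entries of $Je_1$ are $\pi_{1i}\cos\varphi_i$ for $i\le k$, followed by $\pi_{1,k+1}$. The last equation is thus $\lambda^Tt=\beta\pi_{1,k+1}$. Its solution of least norm is the $t$ defined above, which gives (A.7). For $j\le i$ we have $\pi_{ji}f_{jj}t_j=\beta\pi_{1i}\lambda_j^2/\|\lambda\|^2$, so equation $i$ becomes (A.6).

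For the unweighted variant we use the usual form of (A.6), namely $(Ky)_i=\beta\pi_{1i}\cos\varphi_i$. The minimum is then $|\beta\pi_{1,k+1}|$.

**Lemma A.2.** *Assume that $\gamma\kappa(S)<1$ and $\gamma\|H\|<\sigma_{\min}(H)$. The $\bar y$ computed from (A.6) exactly minimizes $\|S'^{-1}(\beta e_1-H'y)\|$ for a Hessenberg $H'$ and an upper triangular $S'$ with*

$$\|H'-H\|\le\gamma\|H\|,\qquad\|S'-S\|\le\gamma\|S\| .$$

*The subdiagonals of $H$ and $H'$ have the same zeros. For each $j\le k$, the minimum computed at step $j$ agrees to relative accuracy $\gamma$ with the exact minimum for the leading blocks of $H'$ and $S'$. In the unweighted variant the same holds with $S'=I$.*

*Proof.* Let $J_i$ be the exact rotation defined by the two computed entries at step $i$. The computed sines and cosines have relative errors at most $\gamma$, and applying a rotation is backward stable in the two coordinates involved [15, Lemmas 19.7 and 19.8].

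Column $j$ of $H$ meets only $J_1,\dots,J_j$, and column $j$ of $S$ meets only $J_1,\dots,J_{j-1}$. So the computed $\bar K$ and $\bar f_j$ are exact for a Hessenberg matrix within $\gamma\|H\|$ of $H$ and a triangular matrix within $\gamma\|S\|$ of $S$. By our assumptions both have full rank, so no division by zero occurs.

Let $t_j$ and $\phi_i$ be the exact values for these rotations and the entries $\bar f_{jj}$. They and (A.7) are evaluated using only products, quotients, square roots and sums of nonnegative terms. They are therefore computed with relative errors at most $\gamma$. Including the errors of the summation and the back substitution,

$$\big((\bar K+\Delta K)\bar y\big)_i=(1+\delta_i)\phi_i-\sum_{j>i}(1+\delta_{ij})\bar f_{ij}t_j,\qquad|\Delta K|\le\gamma|\bar K|,\quad|\delta_i|,|\delta_{ij}|\le\gamma .$$

Divide equation $i$ by $1+\delta_i$. This gives (A.6) exactly, for a triangular $K'$ and vectors $f'_j$ with

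$$K'_{ij}=\frac{(\bar K+\Delta K)_{ij}}{1+\delta_i},\qquad f'_{ij}=\frac{1+\delta_{ij}}{1+\delta_i}\bar f_{ij}\quad(i<j),\qquad f'_{jj}=\bar f_{jj}.$$

The rotations and the diagonal entries $\bar f_{jj}$ have not changed. Hence neither have $t$, $\phi$, or the minima (A.7) at any step. Define

$$H'=J^T\begin{bmatrix}K'\\0\end{bmatrix},\qquad S'e_j=J_1^T\cdots J_{j-1}^Tf_j' .$$

These matrices have the stated structure and size. Finally, $h'_{j+1,j}=K'_{jj}\sin\varphi_j$, which vanishes exactly when $h_{j+1,j}$ does. In the unweighted variant the terms in $f_{ij}$ are absent and the same argument applies. ∎

### A.3. Stage 3: the perturbed problem

Put $m=k+1$ if $h_{k+1,k}\ne0$. Otherwise put $m=k$, and in the relations below omit the last row of $H$, which is zero, and the last row and column of $S$.

Lemma A.1 does not depend on how its inputs are generated. Apply it to $M_L$ with inputs $\bar w_1,\dots,\bar w_m$, and to $M_R$ with inputs $\bar v_1,\dots,\bar v_k$. This gives

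$$(M_L+\Delta M_L)\hat V_m=\hat W_mS,\qquad(M_R+\Delta M_R)\hat Q_k=\hat V_kT .$$

Both perturbed preconditioners are nonsingular. Hence so are $S$ and $T$, and

$$\|S\|\le2\|M_L\|,\qquad\kappa(S)\le2\kappa(M_L).$$

By (2.1) and (A.1),

$$\|\beta\hat w_1-b\|\le\gamma\|b\|,\qquad\|\hat W_mH-A\hat Q_k\|_F\le(\sqrt k\,\epsilon_A+\gamma)\|A\| .$$

These bounds, (2.4) and $\alpha_A\kappa(A)<1$ give the hypotheses of Lemma A.2, provided that the $\gamma$ in $\alpha_A$ is chosen large enough. Take $H'$ and $S'$ from that lemma. In the unweighted variant, let $S'$ mean $S$ in the following definitions. Set $\tilde b=\beta\hat w_1$ and

$$A'=A+(\hat W_mH'-A\hat Q_k)\hat Q_k^T,\qquad\tilde M_L=M_L+\Delta M_L+\hat W_m(S'-S)\hat V_m^T,\qquad M_R'=M_R+\Delta M_R .$$

These satisfy the first three bounds in (2.5), and the last one with $0.18$ in place of $\frac15$. Moreover,

$$A'\hat Q_k=\hat W_mH',\qquad\tilde M_L\hat V_m=\hat W_mS',\qquad M_R'\hat Q_k=\hat V_kT . \tag{A.8}$$

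It follows that

$$\tilde M_L^{-1}A'M_R'^{-1}\,\hat V_k=\hat V_m\,S'^{-1}H'T^{-1},$$

and that $\tilde M_L^{-1}\tilde b$ is a nonzero multiple of $\hat v_1$. The matrix $S'^{-1}H'T^{-1}$ is Hessenberg, and its first $k-1$ subdiagonal entries are nonzero. This is therefore an exact Arnoldi relation. For every $j\le k$, the columns of $\hat Q_j$ span the space $\mathcal K_j$ of the perturbed problem. By (A.8),

$$\|\tilde M_L^{-1}(\tilde b-A'\hat Q_ky)\|=\|S'^{-1}(\beta e_1-H'y)\|,\qquad\|\tilde b-A'\hat Q_ky\|=\|\beta e_1-H'y\|,$$

and the same holds for the leading blocks.

By Lemma A.2, $\hat Q_k\bar y$ is the exact $k$th iterate for $(A',\tilde b,\tilde M_L,M_R')$, and statement (b) holds for these data. If $h_{k+1,k}=0$, then $\sin\varphi_k=0$ and the residual vanishes.

### A.4. Stage 4: computing $\bar x_k$

The last line of Algorithm 2 gives $\bar x_k=\hat Q_k\bar y+\delta x$ with $\|\delta x\|\le\gamma\|\bar y\|$. Put $\Xi=\delta x\,(\hat Q_k\bar y)^T/\|\bar y\|^2$, or $\Xi=0$ if $\bar y=0$. Then $\|\Xi\|\le\gamma$ and $\bar x_k=(I+\Xi)\hat Q_k\bar y$. Define

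$$\tilde A=A'(I+\Xi)^{-1},\qquad\tilde M_R=M_R'(I+\Xi)^{-1}.$$

This change leaves the preconditioned matrix and all residuals as they were, and it multiplies every exact iterate by $I+\Xi$. It adds only terms $\gamma$ to the bounds of Stage 3. Hence (2.5), (a) and (b) hold. ∎
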